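\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\proofpart}[1]{\par\medskip\noindent
  \underline{\textbf{#1}}\par\nopagebreak\smallskip}

\begin{document}

\title{Integral geometry by congruent slices:\\
a short proof of the generalized Cauchy-Crofton formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\let\thefootnote\relax\footnotetext{Keywords: Cauchy-Crofton formula,
kinematic measure, coarea formula, mass transport, unbiased sampling on
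manifolds}}

\begin{abstract}
We give a short proof of the generalized Cauchy-Crofton formula of Mangoubi
and Edelman, which turns an arbitrary pre-weight on the intersections of a
manifold $\M$ with a random search-subspace into an unbiased weight. We fill
an open set with congruent copies of a small piece of $\M$. Since all the
copies receive the same expected weight, we may average over them, and this
average is evaluated exactly by Tonelli's theorem and the coarea formula. The
same calculation covers spherical, Euclidean and hyperbolic space, and both
flat and curved search-subspaces. It does not use the classical
Cauchy-Crofton formula, approximate either manifold, or compute a Jacobian on
the isometry group.

The curvature bounds, weight bounds and Lipschitz condition of the original
theorem are not needed. As a by-product, we show that the Chern-Gauss-Bonnet
pre-weight can be used without cutoffs whenever its normalizer is nonzero.
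\end{abstract}

\section{Introduction}

One way to draw samples from a manifold $\M$ is to cut it with a random
search-subspace $S$ and pick points from the intersection
\cite{BM,ME,PPK}. In high dimensions the pieces of $S\cap\M$ can differ
enormously in volume. Mangoubi and Edelman \cite{ME} proposed to even them
out with a pre-weight $\hat w(x;S)$, such as the curvature of $S\cap\M$ at
$x$. Their main result \cite[Theorem 2]{ME} says that this introduces no
bias, as long as $\hat w$ is divided by a suitable average over the rotations
of $S$ about $x$.

To see why this should be so, picture a short arc $\M$ on the $2$-sphere and
a random great circle $S$. We would like to know the expected total weight of
the crossing points. Push the arc sideways by a family of small rotations
$h_t$, so that the copies $h_t\M$ fill a ribbon, and let each copy carry its
weights along with it. The random circle has no preference among the copies,
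so each of them receives exactly the same expected weight as $\M$. We
therefore lose nothing by integrating over $t$.

Let $\lambda$ be the function on the ribbon that equals $t$ on $h_t\M$. A
point moving along $S$ at unit speed passes the copies at the rate
$|\nabla\lambda|\sin\theta$, where $\theta$ is the angle of intersection. So
the integral over $t$ of the crossing weights $w$ is the integral of
$w\,|\nabla\lambda|\sin\theta$ along $S$. The normalization of $w$ is chosen
precisely so that $w\sin\theta$ averages to a constant. What remains is the
integral of $|\nabla\lambda|$ over the ribbon, which is the integral over $t$
of the lengths of the copies. All these lengths equal the length of $\M$, and
we are done. We never have to let the width of the ribbon tend to zero.

In Section \ref{sec:main} we carry out this argument in full generality. The
identity behind the theorem is a weighted version of Poincar\'e's kinematic
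formula, which has a long history \cite{Santalo,Brothers,Howard}; the closest
earlier result is Howard's basic integral formula \cite[Section 2]{Howard}.
Our ingredients are also known. Sweeping parallel planes through a stationary
random set is the Cavalieri argument of stereology. Part I of our proof is a
case of the mass-transport principle \cite{BS}, or of Palm calculus on
homogeneous spaces \cite{Last}. Obtaining the angle factor from the coarea
formula is standard, and is done for hyperplanes in all three geometries in
\cite{GKT}. Our contribution is to make the level sets congruent copies of
the curved manifold $\M$ itself, so that these ingredients suffice. We
compare the proofs in Section \ref{sec:compare}, and treat the curvature
pre-weight in Section \ref{sec:CGB}.

\section{Integral geometry \& measure theory preliminaries}

Throughout, $\K^n\in\{\mathbb{S}^n,\R^n,\mathbb{H}^n\}$ and
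$0\le k\le d\le n$. We write $\Vol_m$ for $m$-dimensional Hausdorff measure.
Submanifolds are embedded and of class $C^1$. (Boundaries do no harm, since a
manifold with boundary is locally a closed subset of one without.)

\subsection{Kinematic measure}

Let $G$ be the isometry group of $\K^n$, or its orientation-preserving
subgroup. The isometry group is generated by reflections, which have order
two, so its modular function is trivial. In either case, then, the Haar
measure $\mathrm{d}g$ on $G$ is invariant under left and right translations
and under inversion. Its image under $g\mapsto gx$ is an invariant Radon
measure on $\K^n$ that does not depend on $x$, so we can scale it to satisfy
\begin{equation}\label{eq:haar}
\int_G u(gx)\dd g=\int_G u(g^{-1}x)\dd g=\int_{\K^n}u\dd\Vol_n
\end{equation}
for every $x\in\K^n$ and every Borel function $u\ge0$.

\begin{defn}(Kinematic measure)

Let $S_0\subset\K^n$ be a $d$-dimensional submanifold that either has finite
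positive volume, or is a complete totally geodesic subspace (a plane or
hyperboloid). A \emph{search-subspace} is a copy $S=gS_0$, indexed by
$g\in G$ in the first case, and by the coset of $g$ modulo the stabilizer of
$S_0$ in the second. The \emph{kinematic measure} $\mu$ is a nonzero
$G$-invariant Radon measure on this index space \cite{Santalo,SW}, and $\E_S$
denotes integration against $\mu$.
\end{defn}

On the sphere we may take $\mu$ to be a probability measure. In general,
$\E_S$ is the expected sum over a Poisson process of intensity $\mu$, which
is the convention of \cite{ME}. We keep track of the scale of $\mu$ by fixing
a closed ball $B$ and setting
\begin{equation}\label{eq:rho}
\rho:=\frac{\E_S[\Vol_d(S\cap B)]}{\Vol_n(B)}.
\end{equation}
We have $0<\rho<\infty$. In the first case $\mu=c\dd g$ for some $c>0$, and
Equation \ref{eq:haar} gives $\rho=c\,\Vol_d(S_0)$. In the second case the
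subspaces that meet $B$ form a compact set and cut $B$ in bounded volume,
while those that meet its interior form a nonempty open set.

For $x\in S$ we write $S_Q:=QS$, where $Q$ is uniformly distributed on the
group of rotations about $x$, a copy of $\mathrm{SO}(n)$. For any isometry
$g$, the conjugate $gQg^{-1}$ is a uniform rotation about $gx$.

\subsection{The coarea formula}

If $L$ is a linear map between inner product spaces whose target has
dimension $k$, let $|L|:=\sqrt{\det(LL^T)}$. We write $\nabla$ for the
differential. (If $k=0$, then $|L|=1$ and $\R^k$ is a point of measure one.)
We will use the following curvilinear form of Fubini's theorem, in which
critical points are allowed.

\begin{lem}\label{lem:coarea}(Coarea formula) \cite[Theorem 3.1]{Federer}

Let $X\subset\K^n$ be a submanifold of dimension $m\ge k$, let
$\lambda:X\to\R^k$ be $C^1$, and let $f\ge0$ be a Borel function on $X$. Then
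\[
\int_{\R^k}\int_{\lambda^{-1}(t)}f\dd\Vol_{m-k}\dd t
=\int_X f\,|\nabla\lambda|\dd\Vol_m .
\]
\end{lem}

\section{A general reweighting via congruent slices}\label{sec:main}

Let $\M\subset\K^n$ be a submanifold of codimension $k$.

\begin{defn}(Pre-weight and normalizer)

A \emph{pre-weight} is a Borel function $\hat w(x;S)\ge0$ of the pairs
$(x,S)$ with $x\in S\cap\M$. Its \emph{normalizer} is
\[
Z(x;S):=\E_Q\big[\hat w(x;S_Q)\,\sigma(x;S_Q)\big],
\qquad\text{where}\quad
\sigma(x;S):=\Big|\,\mathrm{Proj}_{\M_x^\perp}\big|_{T_xS}\,\Big|
\]
and $\mathrm{Proj}_{\M_x^\perp}$ is the orthogonal projection onto the normal
space of $\M$ at $x$.
\end{defn}

The factor $\sigma$ is the $\sin\theta$ of the introduction. In \cite{ME},
$\sigma(x;S_Q)$ is written $\det(\mathrm{Proj}_{\M_x^\perp}Q)$.

\begin{thm}\label{th:main}(Generalized Cauchy-Crofton formula)

Let $S$ be a $d$-dimensional search-subspace with the kinematic measure, and
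let $\hat w$ be any pre-weight with $0<Z<\infty$. Then the weight
\[
w(x;S):=\frac1\rho\times\frac{\hat w(x;S)}{Z(x;S)}
\]
is unbiased for the volume on $\M$. That is, for every Borel set
$A\subset\M$,
\begin{equation}\label{eq:main}
\E_S\bigg[\int_{S\cap A}w(x;S)\dd\Vol_{d-k}(x)\bigg]=\Vol_{n-k}(A).
\end{equation}
\end{thm}

\begin{cor}\label{cor:ME}
Equation \ref{eq:main} holds whenever $a<\hat w<b$ for some constants
$0<a<b$, and in particular under the hypotheses of \cite[Theorem 2]{ME}. It
also holds under the hypotheses of \cite[Corollary 2.1]{ME}.
\end{cor}

\begin{rem}
The constant $1/\rho$ is printed in \cite[Theorem 2]{ME} as
$\Vol_d(S)/c_{d,k,n,\K}$, where $c_{d,k,n,\K}$ is the classical
Cauchy-Crofton constant. The two agree for a suitable scaling of $\mu$. With
the scaling of \cite[Lemma 1]{ME}, however, the constant should read
$1/\rho=c_{d,k,n,\K}\,\E_Q[\sigma]/\Vol_d(S)$, as one sees by setting
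$\hat w=1$. For example, let $\M$ and $S$ be great circles on
$\mathbb{S}^2$, with $\mu$ a probability measure. Then $\rho=\frac12$ and
$Z=\frac2\pi$, so each of the two crossings correctly gets weight $\pi$; the
printed constant would give $\frac12$. The algorithms of \cite{ME} use
unnormalized densities and are unaffected.
\end{rem}

\begin{proof}(Of Theorem \ref{th:main})

Rotating $S$ about $x$ does not change $Z(x;S)$, so
\begin{equation}\label{eq:norm}
\E_Q\big[w(x;S_Q)\,\sigma(x;S_Q)\big]=1/\rho .
\end{equation}
This is all we need to know about $w$. In Part I we evaluate expected
integrals over the whole of $S$, and in Part II we turn the left side of
Equation \ref{eq:main} into such an integral. The measurability needed for
Tonelli's theorem is checked at the end.

\proofpart{Part I: Integrals over the whole search-subspace}

Let $f(x;S)\ge0$ and $u(x)\ge0$ be Borel functions such that
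$\E_Q[f(x;S_Q)]=u(x)$ whenever $x\in S$. We claim that
\begin{equation}\label{eq:whole}
\E_S\bigg[\int_S f(x;S)\dd\Vol_d(x)\bigg]=\rho\int_{\K^n}u\dd\Vol_n .
\end{equation}
Fix $x\in S$. Substituting $gQ$ for $g$, where $Q$ is a rotation about $x$,
and averaging over $Q$ gives
\[
\int_G f(gx;gS)\dd g=\int_G\E_Q\big[f(gx;gQS)\big]\dd g
=\int_G u(gx)\dd g=\int_{\K^n}u\dd\Vol_n .
\]
Now integrate over $x\in S\cap B$ and apply $\E_S$:
\begin{align*}
\rho\,\Vol_n(B)\int_{\K^n}u\dd\Vol_n
&=\int_G\E_S\bigg[\int_S\mathbf{1}_B(x)\,f(gx;gS)\dd\Vol_d(x)\bigg]\dd g\\
&=\int_G\E_S\bigg[\int_S\mathbf{1}_B(g^{-1}x)\,f(x;S)\dd\Vol_d(x)\bigg]\dd g\\
&=\Vol_n(B)\,\E_S\bigg[\int_S f(x;S)\dd\Vol_d(x)\bigg].
\end{align*}
The three lines use Equation \ref{eq:rho}, the invariance of $\mu$, and
Equation \ref{eq:haar}, in that order. This proves Equation \ref{eq:whole}.

\proofpart{Part II: Filling an open set with copies of $\M$}

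Let $p\in\M$. Since $G$ acts transitively, there are infinitesimal isometries
$X_1,\dots,X_k$ whose velocities at $p$ form a basis of $\M_p^\perp$. Put
$h_t:=\exp(\sum_i t_iX_i)\in G$ for $t\in\R^k$. By the inverse function
theorem,
\[
(t,x)\longmapsto h_tx
\]
is a $C^1$ diffeomorphism from $T\times\M_0$ onto an open set
$U\subset\K^n$, for some open ball $T$ about $0\in\R^k$ and some neighborhood
$\M_0$ of $p$ in $\M$. Both sides of Equation \ref{eq:main} are countably
additive in $A$, so we may assume that $\M=\M_0$ and that $A$ lies in a
compact subset of $\M$.

For $z=h_tx\in U$ put $\lambda(z):=t$, so that the level sets of $\lambda$
are the copies $h_t\M$. Carry $w$ and $\sigma$ to these copies by setting,
for $z\in S$,
\[
w(z;S):=w(x;h_t^{-1}S),\qquad \sigma(z;S):=\sigma(x;h_t^{-1}S).
\]
Because $h_t$ is an isometry, Equation \ref{eq:norm} now holds at every point
of $U$, and $\sigma(z;S)=\big|\,P|_{T_zS}\,\big|$, where $P$ is the
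projection onto the normal space of $h_t\M$ at $z$. The differential
$\nabla\lambda(z)$ vanishes on the tangent space of $h_t\M$, so it equals
$LP$ for a $k\times k$ matrix $L$. Hence, at $z$,
\begin{equation}\label{eq:chain}
\big|\nabla(\lambda|_S)\big|=|\det L|\times\big|\,P|_{T_zS}\,\big|
=|\nabla\lambda|\times\sigma .
\end{equation}

Write $I(S):=\int_{S\cap A}w(x;S)\dd\Vol_{d-k}(x)$ and
$\tilde A:=\bigcup_{t\in T}h_tA$. Then
\begin{align}
\Vol_k(T)\times\E_S[I(S)]
&=\E_S\bigg[\int_T I(h_t^{-1}S)\dd t\bigg]\label{eq:a}\\
&=\E_S\bigg[\int_T\int_{S\cap h_tA}w(z;S)\dd\Vol_{d-k}(z)\dd t\bigg]
  \label{eq:b}\\
&=\E_S\bigg[\int_{S\cap\tilde A}w\,\sigma\,|\nabla\lambda|\dd\Vol_d\bigg]
  \label{eq:c}\\
&=\int_{\tilde A}|\nabla\lambda|\dd\Vol_n\label{eq:d}\\
&=\int_T\Vol_{n-k}(h_tA)\dd t=\Vol_k(T)\times\Vol_{n-k}(A).\label{eq:e}
\end{align}
\begin{itemize}
\item Equation \ref{eq:a} uses the invariance of $\mu$ and Tonelli's theorem.
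\item Equation \ref{eq:b} is the isometric substitution $z=h_tx$.
\item Equation \ref{eq:c} is the coarea formula on $S\cap U$, together with
Equation \ref{eq:chain}.
\item Equation \ref{eq:d} is Part I applied to
$f=\mathbf{1}_{\tilde A}\,w\,\sigma\,|\nabla\lambda|$, for which Equation
\ref{eq:norm} gives $u=\mathbf{1}_{\tilde A}\,|\nabla\lambda|/\rho$.
\item Equation \ref{eq:e} is the coarea formula on $U$, together with the
congruence of the sets $h_tA$.
\end{itemize}
Dividing by $\Vol_k(T)$ gives Equation \ref{eq:main}.

\medskip\noindent\emph{Measurability.}
Integrals over $S=gS_0$ and averages over $Q$ can be written locally as
integrals over the fixed spaces $S_0$ and $\mathrm{SO}(n)$, so they are Borel
in their parameters. Only $I(S)$ needs an argument.

Let $C\subset S_0$ and $D\subset\M$ be compact. An open cover of $gC\cap D$
also covers $g'C\cap D$ for all $g'$ near $g$. So the infimum of
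$\sum_i(\operatorname{diam}O_i)^{d-k}$, over covers of $gC\cap D$ by nonempty
open sets $O_i$ of diameter less than $\delta$, is upper semicontinuous in
$g$. Letting $\delta\downarrow0$ and then $C\uparrow S_0$ shows that
$\Vol_{d-k}(S\cap D)$ is Borel in $S$.

This justifies Part II when $A=D$ and $\hat w=1$, in which case $w$ is a
positive constant. Hence $\Vol_{d-k}(S\cap D)<\infty$ for all $S$ outside a
Borel null set $N$. Off $N$, the finite measures
$\Vol_{d-k}(S\cap D\cap\,\cdot\,)$ are Borel in $S$ on compact sets. By the
monotone class theorem, $I$ is therefore Borel off $N$ for every Borel weight
and every Borel $A\subset D$. Finally, $\{(t,S):h_t^{-1}S\in N\}$ is a Borel
set, and it is null by the invariance of $\mu$. So Tonelli's theorem applies
in Equation \ref{eq:a}.
\end{proof}

\begin{proof}(Of Corollary \ref{cor:ME})

Since $d\ge k$, almost every $d$-plane projects onto $\M_x^\perp$, so
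$\E_Q[\sigma(x;S_Q)]$ is a constant in $(0,1]$. Thus $a<\hat w<b$ implies
$0<Z<\infty$. Among the hypotheses of \cite[Corollary 2.1]{ME} is that
$(Z-Z_t)/Z_t\to0$ as $t\to\infty$, where $Z_t\in(0,\infty)$ is the normalizer
of $\hat w$ truncated to $[1/t,t]$. This rules out both $Z=0$ and $Z=\infty$.
\end{proof}

\subsection{Earlier proofs vs. congruent slices}\label{sec:compare}

The proof in \cite{ME} first reduces to planes in $\R^n$ by approximating $S$
with small cubes. It then applies the classical Cauchy-Crofton formula to a
small flat ball, scatters such balls over $\M$ by a Poisson process, and
passes to the limit. The curvature bounds, weight bounds and Lipschitz
condition serve to control these approximations, and a further truncation
argument is needed for unbounded weights. We use none of these steps, and the
classical formula comes out as the case $\hat w=1$.

The shortest earlier route we know to the full theorem goes through the
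weighted kinematic formula. In Howard's treatment \cite{Howard}, one puts an
invariant Riemannian metric on $G$, lifts $\M$ and $S_0$ to $G$, and applies
the coarea formula to $(\xi,\eta)\mapsto\xi\eta^{-1}$. The main work is to
compute the Jacobian of this map and to compare the volume on its fibers with
the volume on the intersections. One must then descend to $\K^n$ through a
Riemannian submersion and, for planes and hyperboloids, pass to the quotient
by the stabilizer. Santal\'o \cite{Santalo} does the corresponding
computation with moving frames. Our proof shares the coarea formula with
Howard's, but applies it only inside $\K^n$. It needs no metric or
differential forms on $G$ and no explicit density for $\mu$, and its only
determinant calculation is Equation \ref{eq:chain}.

When $d=k$, Stecconi \cite{Stecconi} derives Poincar\'e's formula from a
generalized Kac-Rice formula. There the coarea formula gives the identity for
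\emph{almost every} submanifold in a family, and a separate argument, with
continuity hypotheses, is needed to reach a given one. With congruent slices
this step disappears, because the identity is the same on every slice.

For planes in $\R^n$ there is a well-known shortcut, which is to apply the
coarea formula to the projection of $\M$ along $S$. It relies on the
translates of $S$ foliating the space, so it does not cover the curved
search-subspaces or the other geometries in Theorem \ref{th:main}.

\section{Chern-Gauss-Bonnet reweighting without cutoffs}\label{sec:CGB}

We close with an application, which is not needed for anything above. Suppose
that $\M$ and $S$ are smooth, that $k\ge1$, and that $m:=d-k$ is even and
positive. The pre-weight of main interest in \cite{ME} is
\begin{equation}\label{eq:CGB}
\hat w(x;S)=\big|\mathrm{Pf}(\Omega_x(S\cap\M))\big|,
\end{equation}
the absolute value of the Pfaffian of the curvature form of the intersection.
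We set it to $0$ where the intersection is not transverse. This pre-weight
can blow up near tangencies, and \cite[Remark 2]{ME} anticipates that cutoffs
should nevertheless be unnecessary for most manifolds of interest. With
Theorem \ref{th:main} in hand, we only have to check that $Z$ is finite.

\begin{cor}
The normalizer of the pre-weight in Equation \ref{eq:CGB} is always finite.
Hence this pre-weight gives an unbiased weight, without cutoffs, provided
that $Z>0$.
\end{cor}

\begin{proof}
Fix $x\in S\cap\M$. Let $P=\mathrm{Proj}_{\M_x^\perp}$, and let $s\le1$ be
the smallest of the $k$ singular values of $P|_{T_xS_Q}$. Almost surely
$s>0$, so that $X=S_Q\cap\M$ is a smooth manifold near $x$. All implied
constants below are independent of $Q$.

Write the acceleration at $x$ of a unit-speed geodesic of $X$ as $\nu+\eta$,
with $\nu$ normal and $\eta$ tangent to $S_Q$. The vectors $\nu$ and
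$P(\nu+\eta)$ are values of the second fundamental forms of $S_Q$ and $\M$ at
$x$, so both are $O(1)$. Since $\eta$ is orthogonal to
$T_xX=\ker(P|_{T_xS_Q})$, we have $s\|\eta\|\le\|P\eta\|=O(1)$. Thus the
second fundamental form of $X$ is $O(s^{-1})$. By the Gauss equation its
curvature is $O(s^{-2})$, and so $\hat w(x;S_Q)=O(s^{-m})$. As $\sigma\le1$,
it remains to show that $\E_Q[s^{-m}]<\infty$.

By symmetry we may fix $T_xS_Q=\R^d\subset\R^n$ and let $\M_x^\perp$ be the
row space of a $k\times n$ matrix $\Gamma$ of independent standard normals.
Let $\Gamma_1$ consist of the first $d$ columns of $\Gamma$. Then
$s=\min_{v\ne0}\|\Gamma_1^Tv\|/\|\Gamma^Tv\|$, so
\[
s^{-2}\le\|\Gamma\|^2\operatorname{tr}\big((\Gamma_1\Gamma_1^T)^{-1}\big)
=\|\Gamma\|^2\sum_{i=1}^k r_i^{-2},
\]
where $r_i$ is the distance from the $i$th row of $\Gamma_1$ to the span of
the other rows. Each $r_i$ has the $\chi_{m+1}$ distribution, so $r_i^{-1}$
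has finite moments of all positive orders less than $m+1$. Since all moments
of $\|\Gamma\|$ are finite, H\"older's inequality gives
$\E_Q[s^{-m}]<\infty$.
\end{proof}

The condition $Z>0$ cannot be dropped, since two planes in $\R^n$ give
$\hat w=0$. It does hold in the collection-of-spheres example of \cite{ME},
where every transverse intersection is a round sphere.

\end{document}
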